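\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\imp}{\rightarrow}
\newcommand{\power}{\mathcal P}
\newcommand{\lang}{\mathcal L}
\newcommand{\see}{\mathsf{see}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\num}{\mathsf{num}}
\newcommand{\same}{\mathsf{eq}}
\newcommand{\M}{\widehat K}

\title{The Laws of Asynchronous Distributed Knowledge:\\
Decidable for Three Agents, Not Recursively Axiomatizable for Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balbiani, van Ditmarsch and Lerouvillois gave an infinitary axiomatization of the logic of resolving asynchronous distributed knowledge. One of its axioms applies to atoms only, and the logic is not closed under substitution. We ask whether its \emph{laws}, the formulas all of whose substitution instances are valid, have a finitary axiomatization. For every fixed set of at least four agents they do not: the set of laws is $\Pi^0_1$-complete. This holds already for formulas without resolution modalities, whose synchronous laws are just the usual logic of distributed knowledge. With exactly four agents the proof uses the modality for the empty group, which belongs to the original language. With five or more it does not. The number of agents is optimal: for at most three agents the laws are decidable. Ordinary validity is decidable for every finite set of agents, whereas admissibility of rules is $\Pi^0_1$-complete from four agents on. The lower bound exploits the fact that a formula cannot tell sufficiently many pairwise resolutions among three agents from one resolution of all three.
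\end{abstract}

\section{Introduction}

Suppose that Anne ($a$), Bill ($b$) and Cath ($c$) meet two at a time, in changing pairs, and that at each meeting the two tell each other all they know. Dave ($d$) is away and notices nothing. However often they meet, the three do not obtain the common knowledge that one joint meeting would give them. Yet any given formula has finite depth, and after enough pairwise meetings it can no longer tell the difference. For that formula, all sufficiently long conversations among the three end in the same situation. Without Dave this would be the end of the story, as there would be nothing left to learn. But Dave can return, somebody else can stay away, and the same thing happens again. We show that this effect suffices to simulate a counter machine, and that it therefore limits how far the logic of such meetings can be axiomatized.

We first place this result among earlier work on distributed knowledge, on substitution, and on causality.

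{\bf Resolving distributed knowledge.}
The ordinary logic of distributed knowledge is decidable and finitely axiomatizable \cite{FHV,FHMV}. {\AA}gotnes and W\'ang \cite{AW} added \emph{resolution} modalities, which describe a group pooling its knowledge while everybody is aware of this. Balbiani, van Ditmarsch and Lerouvillois \cite{BDL} interpreted the same language asynchronously, so that outsiders do not notice a resolution. Their axiomatization {\bf RAD} has a rule with infinitely many premises. It also has an axiom (RA), restricted to atoms, saying that resolutions do not change facts. Among the questions they leave open are whether a finitary axiomatization exists and whether a certain rule is admissible.

{\bf Substitution.}
Because of (RA), a valid formula need not express a general principle: it may fail when an atom is replaced by a statement about knowledge. The general principles, which we call \emph{laws}, are also known as the schematic validities or the substitution core. Van Benthem \cite{vB} asked for those of public announcement logic. Holliday, Hoshi and Icard proved them decidable for finitely many fully introspective agents \cite{HHI13} and axiomatized them for infinitely many agents \cite{HHI12}. We follow them in reading atoms as placeholders whose truth may change under updates. The closest negative result we know concerns inquisitive logic. Its substitution core is Medvedev's logic \cite{CR}, which was recently shown undecidable \cite{AK,Paw}. Our proof does not use these results.

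We show that the laws of the logic of \cite{BDL} are $\Pi^0_1$-complete for every fixed set of at least four agents (Theorem~\ref{thm.four}), and decidable for at most three (Theorem~\ref{thm.three}). So from four agents on, no effective finitary calculus derives exactly the laws. The lower bound uses distributed knowledge modalities only, including the one for the empty group if there are exactly four agents. In contrast to the classical non-axiomatizability results of Halpern and Vardi \cite{HV}, it needs neither temporal operators nor common knowledge. It concerns laws and not ordinary validity, which turns out to be decidable (Proposition~\ref{prop.upper}).

{\bf Causality.}
Our tools for describing histories are adapted from concurrency theory. Histories are considered up to commutation, as Mazurkiewicz traces \cite{DR}. That nested knowledge corresponds to chains of communication goes back to Chandy and Misra \cite{CM}, and Genest, Peled and Schewe \cite{GPS} showed that knowledge based on the causal past can be tracked with finite memory. The equivalence we use is a relative of Simon's congruence \cite{Sim}, which likewise identifies all sufficiently rich words over an alphabet (see \cite{KS}). The main new step is to use this identification to store and compare unbounded numbers.

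{\bf Overview of content.}
Section~\ref{sec.logic} recalls the logic and defines its laws. Section~\ref{sec.hist} determines how a substituted formula can depend on the history. Section~\ref{sec.four} proves the lower bound, and Section~\ref{sec.three} proves decidability for at most three agents. Section~\ref{sec.further} lists open questions.

\section{Resolving asynchronous distributed knowledge}\label{sec.logic}

We recall the framework of \cite{BDL}. Fix a finite non-empty set $A$ of agents and a countably infinite set of atoms. The language $\lang_{DR}$ is given by
\[ \phi ::= p \mid \top \mid \neg\phi \mid (\phi\wedge\phi) \mid D_B\phi \mid R_B\phi, \]
where $B\subseteq A$ is any \emph{group}, possibly empty. Its fragment without the $R_B$ is $\lang_D$. We write $K_a$ for $D_{\{a\}}$, $\M_a$ for its dual, and $ab$ for the group $\{a,b\}$. The \emph{depth} of a formula counts nested modalities $D_B$ only.

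A \emph{model} $(W,\sim,V)$ has an equivalence relation $\sim_a$ on $W$ for each agent and a set $V(p)\subseteq W$ for each atom. A \emph{history} is a sequence $G\in\power(A)^*$. A dot denotes concatenation and $\epsilon$ is the empty history. The \emph{view} of a group is defined by $\see_B(\epsilon)=B$ and
\[ \see_B(G.C)=\see_B(G)\ \text{ if } B\cap C=\emptyset,\qquad \see_B(G.C)=\see_{B\cup C}(G)\ \text{ otherwise.} \]
The relations $\approx_a$ are the least equivalence relations on histories such that $G.C\approx_a G$ if $a\notin C$, and $G.C\approx_a H.C$ if $a\in C$ and $G\approx_b H$ for all $b\in C$. The relations $\sim_B$ and $\approx_B$ are the intersections over the members of $B$, and are universal for $B=\emptyset$. If $H\approx_B G$ we call $H$ a \emph{$B$-alternative} of $G$. We use two facts from \cite[Section 3]{BDL}:
\begin{itemize}
\item[(F1)] $\epsilon\approx_a H$ iff no group in $H$ contains $a$;
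\item[(F2)] if $a\in C\cap C'$, then $G.C\approx_a H.C'$ iff $C=C'$ and $G\approx_C H$.
\end{itemize}

\begin{definition}[Semantics]
Truth is defined at a world and a history. The Boolean clauses are as usual, and
\[\begin{array}{lll}
w,G\models p & \text{iff} & w\in V(p),\\
w,G\models R_B\phi & \text{iff} & w,G.B\models\phi,\\
w,G\models D_B\phi & \text{iff} & v,H\models\phi \text{ whenever } w\sim_{\see_B(G)}v \text{ and } G\approx_B H.
\end{array}\]
A formula is \emph{$\epsilon$-valid} if it is true at all $(w,\epsilon)$ in all models, and \emph{$*$-valid} if it is true at all $(w,G)$ in all models.
\end{definition}

Note that $\phi$ is $*$-valid iff $D_\emptyset\phi$ is $\epsilon$-valid. In all our results, `valid' may be read in either sense.

\begin{definition}[Laws]
A formula $\phi$ is a \emph{law} if $\sigma\phi$ is valid for every substitution $\sigma$ of $\lang_{DR}$-formulas for atoms. A rule with finitely many premises is \emph{admissible} if every substitution that makes its premises valid makes its conclusion valid.
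\end{definition}

\begin{example}
The formula $R_{ab}p\leftrightarrow p$ is an instance of (RA), and is valid. It is not a law: substitute $K_aq$ for $p$, in a model where only $b$ knows $q$.
\end{example}

In the synchronous semantics of \cite{AW}, an $\lang_D$-formula is evaluated in a single Kripke model, where a substituted formula just defines a set of worlds. The synchronous laws in $\lang_D$ are therefore the ordinary validities of distributed knowledge. Example~\ref{ex.law} below shows that asynchrony adds new ones.

\section{Histories and substitutions}\label{sec.hist}

{\bf Causal past.}
In a history $G=B_1\dots B_r$, let $\preceq$ be the least preorder on positions such that $i\preceq j$ whenever $i<j$ and $B_i\cap B_j\neq\emptyset$. The \emph{causal past} $\partial_BG$ is the subsequence of the positions $i$ such that $i\preceq j$ for some $j$ with $B_j\cap B\neq\emptyset$. So $\partial_B(G.C)$ is $\partial_BG$ if $B\cap C=\emptyset$, and $(\partial_{B\cup C}G).C$ otherwise. By induction, $\see_B(G)$ is the union of $B$ and the groups in $\partial_BG$, and
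\begin{equation}\label{eq.concat}
\see_B(G.H)=\see_{\see_B(H)}(G),\qquad \partial_B(G.H)=(\partial_{\see_B(H)}G).(\partial_BH).
\end{equation}
Write $G\simeq H$ if $H$ results from $G$ by repeatedly swapping adjacent disjoint groups. Such swaps preserve the causal order. The \emph{$a$-projection} of a history is its subsequence of groups containing $a$. By the projection lemma of trace theory \cite{DR}, two histories of non-empty groups are $\simeq$-related iff they have the same $a$-projection for every agent $a$.

\begin{lemma}\label{lem.alt}
$H\approx_BG$ iff $H\simeq(\partial_BG).I$ for some $I\in\power(A\setminus B)^*$.
\end{lemma}
\begin{proof}
A group deleted by $\partial_B$ is disjoint from $B$ and from all later groups that are kept. Hence $H\simeq(\partial_BH).I$ for some $I\in\power(A\setminus B)^*$. Moreover $\partial_B$ respects $\simeq$, and $\partial_B((\partial_BG).I)=\partial_BG$ for every such $I$. So it suffices to show that $G\approx_BH$ iff $\partial_BG\simeq\partial_BH$.

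This is trivial for $B=\emptyset$. Otherwise, the $a$-projection of $\partial_BG$ is the longest of the $a$-projections of the $\partial_bG$ with $b\in B$, since all of these are prefixes of the $a$-projection of $G$. Also $\partial_b\partial_B=\partial_b$ for $b\in B$. Therefore
\begin{equation}\label{eq.join}
\partial_BG\simeq\partial_BH\quad\text{iff}\quad\partial_bG\simeq\partial_bH\text{ for all }b\in B.
\end{equation}
It remains to treat $B=\{a\}$, for all $a$ simultaneously, by induction on $|G|+|H|$. If one of the histories ends in a group without $a$, we delete that group. If one of them is empty, we use (F1). Otherwise $G=G'.C$ and $H=H'.C'$ with $a\in C\cap C'$. By (F2), the induction hypothesis and (\ref{eq.join}), $G\approx_aH$ iff $C=C'$ and $\partial_CG'\simeq\partial_CH'$. By the projection lemma this is equivalent to $(\partial_CG').C\simeq(\partial_{C'}H').C'$, as required.
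\end{proof}

{\bf Chains.}
Let $\mathcal C_n$ be the set of words $a_0\dots a_m$ over $A$ with $1\le m\le n$ and $a_0\neq a_1$. Such a word is a \emph{chain} of $G=B_1\dots B_r$ if there are positions $i_0\preceq\dots\preceq i_m$ with $a_e\in B_{i_e}$ for all $e$. It is immediate that
\begin{equation}\label{eq.chain}
\begin{array}{l}
a_0a_1\text{ is a chain of }G\ \text{ iff }\ a_0\in\see_{a_1}(G),\\
\alpha\text{ is a chain of }\partial_BG\ \text{ iff }\ \alpha b\text{ is a chain of }G\text{ for some }b\in B.
\end{array}
\end{equation}
Write $G\equiv_nH$ if $G$ and $H$ have the same chains in $\mathcal C_n$, and $G\equiv H$ if this holds for all $n$. The relation $\equiv_0$ is universal, $\equiv_n$ has at most $2^{|\mathcal C_n|}$ classes, and $G\simeq H$ implies $G\equiv H$.

\begin{lemma}\label{lem.cong}
$G\equiv_{n+1}H$ iff $\see_B(G)=\see_B(H)$ and $\partial_BG\equiv_n\partial_BH$ for all $B\subseteq A$. Every $\equiv_n$ is a congruence for concatenation.
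\end{lemma}
\begin{proof}
The first statement follows from (\ref{eq.chain}), as $\see_B$ is the union of the $\see_b$ with $b\in B$. The second follows from the first and (\ref{eq.concat}), by induction on $n$.
\end{proof}

A history $G\in\power(E)^*$ \emph{spreads over} the group $E$ if $\see_a(G)=E$ for all $a\in E$. The next lemma is the effect described in the introduction.

\begin{lemma}\label{lem.absorb}
Let $G\in\power(E)^*$.
\begin{enumerate}
\item If $E$ occurs in $G$, then $G\equiv E$. If $|E|\le1$, then $E\equiv\epsilon$.
\item If $G$ has $n$ disjoint segments that spread over $E$, then $G\equiv_nE$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every chain of $G$ is a word over $E$, and one occurrence of $E$ witnesses all words of $\mathcal C_n$ over $E$. There are no such words if $|E|\le1$. This proves (1). For (2), take $a_0\dots a_m\in\mathcal C_n$ over $E$. Whenever $a_{e-1}\neq a_e$, the $e$-th segment contains a witness for the chain $a_{e-1}a_e$. The end of each witness and the start of the next have an agent in common, so the witnesses link up. A repeated letter reuses its position.
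\end{proof}

{\bf History-dependent valuations.}
An \emph{$n$-model} is like a model, except that an atom is true or false at a pair $(w,G)$, and must have the same truth value at $(w,G)$ and $(w,H)$ whenever $G\equiv_nH$. The other truth clauses are unchanged. Models are the same as $0$-models, and every $n$-model is an $(n+1)$-model.

\begin{lemma}\label{lem.inv}
In an $n$-model, a formula of depth at most $e$ has the same truth value at $(w,G)$ and $(w,H)$ whenever $G\equiv_{n+e}H$. In particular, no formula distinguishes $\equiv$-related histories.
\end{lemma}
\begin{proof}
By induction on the formula. The case $R_B\psi$ holds because $\equiv_{n+e}$ is a congruence. For $D_B\psi$, Lemma~\ref{lem.cong} gives $\see_B(G)=\see_B(H)$ and $(\partial_BG).I\equiv_{n+e-1}(\partial_BH).I$ for all $I$. Now use Lemma~\ref{lem.alt} and the induction hypothesis.
\end{proof}

Conversely, formulas can define all valuations of this kind. Given $\phi$, take new atoms $x_a$ for $a\in A$, and $p_\kappa$ for $p$ in $\phi$ and $\kappa\subseteq\mathcal C_n$. Put
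\[ \chi_{a_0a_1}:=K_{a_1}x_{a_0}\vee K_{a_1}\neg x_{a_0},\qquad \chi_{\alpha b}:=K_b\chi_\alpha, \]
\[ \sigma_n(p):=\bigvee_{\kappa\subseteq\mathcal C_n}\Big(p_\kappa\wedge\bigwedge_{\alpha\in\kappa}\chi_\alpha\wedge\bigwedge_{\alpha\in\mathcal C_n\setminus\kappa}\neg\chi_\alpha\Big). \]

\begin{lemma}\label{lem.generic}
Let $G$ be a history.
\begin{enumerate}
\item If $\sigma\phi$ is true at some $(w,G)$ in a model, and the substituted formulas have depth at most $n$, then $\phi$ is true at $(w,G)$ in an $n$-model.
\item If $\phi$ is true at some $(w,G)$ in an $n$-model, then $\sigma_n\phi$ is true at some $(w',G)$ in a model.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), make $p$ true where $\sigma(p)$ is true. This is an $n$-model by Lemma~\ref{lem.inv}.

For (2), take the worlds $W\times\{0,1\}^A$, with $(v,f)\sim_a(v',f')$ iff $v\sim_av'$ and $f(a)=f'(a)$. Let $x_a$ be true at $(v,f)$ iff $f(a)=1$. Let $p_\kappa$ be true at $(v,f)$ iff $p$ is true at $(v,H)$ for some $H$ whose set of chains in $\mathcal C_n$ is $\kappa$.

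The formula $\chi_{a_0a_1}$ is true at $((v,f),H)$ iff $a_0\in\see_{a_1}(H)$. By Lemma~\ref{lem.alt}, $\partial_bH$ is a $b$-alternative of $H$, and its chains are chains of every $b$-alternative. So by (\ref{eq.chain}) and induction, $\chi_\alpha$ is true at $((v,f),H)$ iff $\alpha$ is a chain of $H$. Hence $\sigma_n(p)$ is true at $((v,f),H)$ iff $p$ is true at $(v,H)$. This extends to all subformulas of $\phi$, because the first projection maps each $\sim_B$-class onto a $\sim_B$-class.
\end{proof}

Thus the laws stay the same if we only substitute formulas built with the modalities $K_a$.

\begin{proposition}\label{prop.upper}
For every finite $A$, validity in $\lang_{DR}$ is decidable. Hence the laws and the admissible rules form $\Pi^0_1$ sets.
\end{proposition}
\begin{proof}
For each history $G$ we define a translation $t_G$ into $\lang_D$. It fixes atoms and $\top$, commutes with the Boolean connectives, and satisfies
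\[ t_G(R_B\psi):=t_{G.B}(\psi),\qquad t_G(D_B\psi):=\bigwedge_I D_{\see_B(G)}\,t_{(\partial_BG).I}(\psi). \]
Here $I$ ranges over the members of $\power(A\setminus B)^*$ of length less than $2^{|\mathcal C_e|}$, where $e$ is the depth of $\psi$. A longer $I$ has two $\equiv_e$-related prefixes, so it can be shortened within its class. By Lemmas~\ref{lem.alt} and \ref{lem.inv}, $w,G\models\phi$ iff $t_G(\phi)$ is true at $w$ in the ordinary Kripke semantics.

Ordinary validity is decidable for non-empty groups \cite{FHMV,BS}. To cover $D_\emptyset$, add a new agent to every group. This preserves satisfiability in both directions: give her the universal relation, or restrict the model to one of her classes. So $\epsilon$-validity is decidable, and hence so is $*$-validity.
\end{proof}

{\bf Paths.}
A \emph{pair} is a group of two agents. Two pairs \emph{cross} if they have exactly one agent in common. A \emph{path} is a possibly empty history of pairs in which consecutive pairs cross. If $u$ is a path, then $\partial_au$ is its longest prefix that ends in a pair containing $a$, or $\epsilon$ if there is none. Note also that a path of length three within a group of three agents spreads over that group.

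\begin{lemma}\label{lem.isol}
Let $|A|\ge3$. If $u,v$ are paths, $|u|\le n$ and $u\equiv_{n+1}v$, then $u=v$.
\end{lemma}
\begin{proof}
By induction on $n$. The case $n=0$ holds since a non-empty path has a chain in $\mathcal C_1$. Let $n>0$. By the induction hypothesis we may assume $|u|=n\le|v|$. Let $a$ be outside the last pair of $u$. Then $|\partial_au|<n$ and $\partial_au\equiv_n\partial_av$, so $\partial_au=\partial_av$. In particular $a$ is outside the last pair of $v$. So the two last pairs are equal. A non-empty path with its last pair removed is the longest of the causal pasts of the agents outside that pair. Hence $u=v$.
\end{proof}

\section{Four or more agents}\label{sec.four}

{\bf Resolution without resolution modalities.}
The agents outside a pair $F$ can jointly be uncertain only about resolutions within $F$. This lets us imitate $R_F$ in $\lang_D$, at suitable histories. Define
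\[ \Box_F\psi:=D_{A\setminus F}\psi,\qquad X_F\psi:=\Box_F\psi\vee(\neg D_A\psi\wedge\neg\Box_F\neg D_A\psi). \]
Clearly $\Box_F\psi$ at $(w,G)$ implies $\psi$ at $(w,G)$ and at $(w,G.F)$. Call $F$ \emph{final} in $G$ if some occurrence of $F$ in $G$ is followed only by subsets of $F$ and groups disjoint from $F$. If a pair crossing $F$ occurs in $G$ with no later occurrence of $F$, then $F$ is not final. In particular, two crossing pairs are never both final.

\begin{lemma}\label{lem.step}
Let $F$ be a pair. If $F$ is final in $G$, then $G.F\equiv G$. If it is not, then in every $n$-model:
\begin{enumerate}
\item every $(A\setminus F)$-alternative of $G$ is $\equiv$-related to $G$ or to $G.F$;
\item if each member of $F$ belongs to some pair in $G$, then $w,G\models X_F\psi$ implies $w,G.F\models\psi$;
\item if there is only one world, then $w,G\models X_F\psi$ iff $w,G.F\models\psi$.
\end{enumerate}
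\end{lemma}
\begin{proof}
Up to $\equiv$, the group $F$ commutes with its subsets and with disjoint groups, and $F.F\equiv F$. This gives the first statement. Now suppose that $F$ is not final.

(1) The groups that $\partial_{A\setminus F}$ deletes from $G$ are subsets of $F$. If it deleted an occurrence of $F$, then no later group would meet both $F$ and $A\setminus F$, and $F$ would be final. So only groups of size at most one are deleted, and $\partial_{A\setminus F}G\equiv G$. Every history in $\power(F)^*$ is $\equiv$-related to $\epsilon$ or to $F$. Now apply Lemma~\ref{lem.alt}.

(2) No pair is deleted, so $\see_{A\setminus F}(G)=A$. By Lemmas~\ref{lem.alt} and \ref{lem.inv}, $D_A\psi$ holds at $(v,H)$ iff $\psi$ holds at $(v',H)$ for all $v'\sim_Av$. By (1), the second disjunct of $X_F\psi$ therefore says that $D_A\psi$ holds at $(w,G)$ or at $(w,G.F)$, but not at $(w,G)$. So both disjuncts imply $w,G.F\models\psi$.

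(3) With one world, $D_A\psi$ is equivalent to $\psi$. By (1), the first disjunct says that $\psi$ holds at both $G$ and $G.F$, and the second says that it holds at $G.F$ but not at $G$.
\end{proof}

\begin{example}\label{ex.law}
Let $A=\{a,b,c\}$ and $\theta:=\M_cD_Ap\wedge\M_cD_A(\neg p\wedge q)\wedge\M_cD_A(\neg p\wedge\neg q)$. After $G.ab.bc$ the view of $c$ is $A$, and by Lemma~\ref{lem.step} she has at most two alternatives up to $\equiv$. So every instance of $\theta$ is false there, and $\M_c\M_a\neg\theta$ is a law. It is not synchronously valid: take one world for each valuation of $p,q$, let $\sim_c$ be universal, and let $\sim_a$ and $\sim_b$ be the identity.
\end{example}

{\bf The reduction.}
A \emph{two-counter machine} has finitely many states, among them an initial state $s_0$ and a halting state. Each non-halting state addresses a counter $\gamma\in\{0,1\}$ with one of two instructions:
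\begin{itemize}
\item \emph{increment:} add one and go to $s'$;
\item \emph{test:} if the counter is zero go to $s'$, and otherwise subtract one and go to $s''$.
\end{itemize}
Whether a given machine halts when started with both counters zero is $\Sigma^0_1$-complete \cite{Min}. Fix a machine, and a set $Q=\{a,b,c,d\}\subseteq A$ of four agents. For $i\in Q$ write $Q_i:=Q\setminus\{i\}$.

The idea is that every agent in $Q$ holds a number, which stays the same as long as she takes part in no resolution. We use atoms $y_i$ and $p_i$ for $i\in Q$. The formula $z_i:=K_iy_i$ will mean that $i$ holds zero, and $p_i$ will mean that $i$ holds one more than each of the other three. For an enumeration $(i,j,k,l)$ of $Q$ put
\[ \same_{i,l}:=(z_j\wedge z_k)\vee X_{il}(X_{ik}p_j\wedge X_{ij}p_k). \]
This is symmetric in $j$ and $k$. It says that their numbers are equal, because they are both zero or have a common predecessor.

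A \emph{placement} is an injection $\pi:\{0,1\}\to\{a,b,c\}$, which tells us who holds the two counters. There is an atom $q_{s,\pi}$ for each state and placement. Let $\Theta$ be the conjunction of the following formulas. First, for all enumerations $(i,j,k,l)$ of $Q$:
\begin{align}
p_i&\imp\neg z_i, \tag{P1}\\
p_i&\imp\Box_{jk}p_i\vee\Box_{jl}p_i, \tag{P2}\\
p_i&\imp\same_{i,k}\vee\same_{i,l}. \tag{P3}
\end{align}
Next, let $s$ address counter $\gamma$ and let $\pi$ be a placement. Put $i=\pi(\gamma)$ and $j=\pi(1-\gamma)$, and let $k$ be the third member of $\{a,b,c\}$, the \emph{free} agent of $\pi$. Let $\pi'$ be $\pi$ with $i$ replaced by $k$. We take (M1) if $s$ has an increment instruction, and (M2) and (M3) if it has a test:
\begin{align}
q_{s,\pi}&\imp X_{kd}(q_{s',\pi'}\wedge X_{jd}p_k), \tag{M1}\\
q_{s,\pi}\wedge z_i&\imp X_{kd}(q_{s',\pi'}\wedge z_k), \tag{M2}\\
q_{s,\pi}\wedge\neg z_i&\imp X_{kd}(q_{s'',\pi'}\wedge X_{jd}p_i). \tag{M3}
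\end{align}
Finally, for all states $s,s'$ and all distinct placements $\pi,\rho$:
\begin{equation}
\neg(q_{s,\pi}\wedge q_{s',\rho}). \tag{M4}
\end{equation}

The computation has to start at a history where Lemma~\ref{lem.step}(2) applies, such as $ad.bd.cd$. We reach it with three boxes, which also reach its other subsequences. Let $U$ be the set of all eight subsequences of $ad.bd.cd$. They are all paths. For $u\in U$, let $\pi_u(1)=c$, and let $\pi_u(0)$ be $a$ if $u=ad$ and $b$ otherwise. So the free agent of $\pi_u$ is not in the last pair of $u$. Let $\Psi_u$ be
\[ q_{s_0,\pi_u}\wedge z_{\pi_u(0)}\wedge z_{\pi_u(1)}\wedge D_{A\setminus Q}\Theta, \]
written with a separate copy of all atoms for each $u$. The formula of the reduction is
\[ \Phi:=\Box_{ad}\Box_{bd}\Box_{cd}\bigvee_{u\in U}\Psi_u. \]

{\bf From an $n$-model to a halting computation.}
Suppose that $\Phi$ is true at some $(w,G)$ in an $n$-model. Then some $\Psi_u$ is true at $(w,H_0)$, where $H_0:=G.ad.bd.cd$. We use the atoms of that copy, and omit the fixed world $w$. Let $\mathcal H$ be the set of histories $H_0.I$ with $I\in\power(Q)^*$. The formula $\Theta$ holds throughout $\mathcal H$, and Lemma~\ref{lem.step}(2) applies there to every non-final pair in $Q$.

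Fix a cyclic permutation $i\mapsto i^+$ of $Q$. The number $\num_i(H)\in\mathbb N\cup\{\infty\}$ held by $i$ at $H$ is defined by
\[ \num_i(H):=\begin{cases}0&\text{if }H\models z_i,\\ 1+\num_{i^+}(H.Q_i)&\text{otherwise,}\end{cases} \]
and is $\infty$ if this recursion does not end. By Lemmas~\ref{lem.cong} and \ref{lem.inv}, it depends only on the $\equiv_{n+1}$-class of $H$. Moreover,
\begin{equation}\label{eq.keep}
\num_i(H.F)=\num_i(H)\quad\text{for all }F\subseteq Q_i.
\end{equation}
Indeed, $i$ has the same view and the same alternatives at $H$ and $H.F$, so $z_i$ has the same truth value at both, and $H.F.Q_i\equiv H.Q_i$ by Lemma~\ref{lem.absorb}.

Call $H\in\mathcal H$ \emph{$i$-ready} if $H\models p_i$, the last two groups of $H$ are crossing pairs, and the last one does not contain $i$. If $H$ is $i$-ready, no pair in $Q$ other than the last group is final in $H$. For such a pair either crosses the last group, or is its complement in $Q$ and then crosses the group before it.

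\begin{lemma}[Successor Lemma]\label{lem.succ}
If $H$ is $i$-ready and $j\in Q_i$, then $\num_i(H)=\num_j(H)+1$.
\end{lemma}
\begin{proof}
Write $x=_my$ for $\min(x,m)=\min(y,m)$. We prove the statement with $=_m$ in place of $=$, for all $i,j,H$, by induction on $m$. The case $m=0$ is trivial. Assume it for $m$.

We first show that at every $i$-ready $H$, the three members of $Q_i$ hold the same number up to $=_m$. By (P3), at least two of the three formulas $\same_{i,l}$ hold at $H$. So it suffices to show that $\same_{i,l}$ implies $\num_j(H)=_m\num_k(H)$, where $j,k$ are the remaining agents. This is clear if $z_j\wedge z_k$ holds. Otherwise, note that $il$ is not final in $H$, and that $ik$ and $ij$ are not final in $H.il$. By Lemma~\ref{lem.step}(2), $H.il.ik$ is $j$-ready and $H.il.ij$ is $k$-ready. By (\ref{eq.keep}) and the induction hypothesis,
\[ \num_j(H)=\num_j(H.il.ik)=_m\num_l(H.il.ik)+1=\num_l(H.il)+1. \]
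In the same way $\num_k(H)=_m\num_l(H.il)+1$.

Now let $H$ be $i$-ready. By (P2), $\Box_Fp_i$ holds at $H$ for some pair $F\subseteq Q_i$ other than the last group of $H$. Then $H.F$ is again $i$-ready. One member of $Q_i$ is outside $F$ and keeps her number, so the common number of $Q_i$ is unchanged up to $=_m$. Repeating this $3(n+1)$ times gives a path $I$ in $Q_i$ of that length with $\num_{i^+}(H.I)=_m\num_j(H)$ for all $j\in Q_i$. By Lemma~\ref{lem.absorb}, $H.I\equiv_{n+1}H.Q_i$. As $z_i$ is false at $H$ by (P1), we conclude that
\[ \num_i(H)=1+\num_{i^+}(H.Q_i)=1+\num_{i^+}(H.I)=_{m+1}\num_j(H)+1. \qedhere \]
\end{proof}

\begin{lemma}\label{lem.sound}
If $\Phi$ is true at some world and history of an $n$-model, then the machine halts.
\end{lemma}
\begin{proof}
We keep the notation above. Suppose that the machine runs forever, through the states $s_0,s_1,\dots$. We construct histories $H_t\in\mathcal H$ and placements $\pi_t$ such that
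\begin{itemize}
\item $q_{s_t,\pi_t}$ holds at $H_t$;
\item $\num_{\pi_t(\gamma)}(H_t)$ is the content of counter $\gamma$ after $t$ steps, for $\gamma=0,1$;
\item the last group of $H_t$ consists of $d$ and an agent in the range of $\pi_t$.
\end{itemize}
This holds for $H_0$ and $\pi_0:=\pi_u$. Given $H_t$ and $\pi_t$, let $i,j,k,\pi'$ be as in (M1)--(M3), and put $H_{t+1}:=H_t.kd$ and $\pi_{t+1}:=\pi'$. The pair $kd$ crosses the last group of $H_t$, and $jd$ crosses $kd$, so Lemma~\ref{lem.step}(2) applies to both. Since $z_i$ holds at $H_t$ iff the addressed counter is zero, $q_{s_{t+1},\pi_{t+1}}$ holds at $H_{t+1}$. By (\ref{eq.keep}), $i$ and $j$ keep their numbers. In case (M2), $k$ holds zero at $H_{t+1}$. In case (M1) the history $H_{t+1}.jd$ is $k$-ready, and in case (M3) it is $i$-ready. As $jd$ changes the number of neither $i$ nor $k$, Lemma~\ref{lem.succ} shows that $k$ holds the new content of the counter at $H_{t+1}$.

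Consider the pairs that are appended infinitely often. Let $E$ be their union, and let $t_0$ be a time after which no other pair is appended. All these pairs contain $d$, so two consecutive segments that each contain all of them together spread over $E$. By Lemma~\ref{lem.absorb}, $H_t\equiv_nH_{t_0}.E$ for all large $t$. For such $t$, both $q_{s_t,\pi_t}$ and $q_{s_{t+1},\pi_{t+1}}$ hold at $H_t$. This contradicts (M4), since $\pi_t\neq\pi_{t+1}$.
\end{proof}

{\bf From a halting computation to an $n$-model.}
Suppose that the machine halts after $T$ steps, through the states $s_0,\dots,s_T$. Let $\nu_t$ be the content, after step $t$, of the counter addressed in that step, and let $\nu:=\max\{0,\nu_1,\dots,\nu_T\}$. Fix $u\in U$. Starting from $\pi_0:=\pi_u$, the computation determines placements $\pi_t$ as above. Put $r_0:=u$ and $r_{t+1}:=r_t.kd$, where $k$ is the free agent of $\pi_t$. The free agent changes at every step, so $r:=r_T$ is a path.

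We assign numbers $\val_i(v)$, for $i\in Q$, to all paths $v$ in $Q$. Let $\val_i(\epsilon):=0$. For a path $v.F$, let $\val_i(v.F):=\val_i(v)$ if $i\notin F$. If $i\in F$ and $Q\setminus F=\{k,l\}$, let
\[ \val_i(v.F):=\begin{cases}
0&\text{if }v.F\text{ is a prefix of }u,\\
\nu_t&\text{if }v.F=r_t\text{ with }t\ge1,\\
\max\{0,\ \val_k(v)-1,\ \val_l(v)-1\}&\text{if }v.F\text{ is not a prefix of }r.
\end{cases} \]
The last clause resembles the information levels of Varghese and Lynch \cite{VL}, counted downwards. All numbers are at most $\nu$, and $\val_{\pi_t(\gamma)}(r_t)$ is the content of counter $\gamma$ after $t$ steps. Put $n:=|r|+\nu+1$.

\begin{lemma}\label{lem.val}
If $v,v'$ are paths in $Q$ and $v\equiv_nv'$, then $\val_i(v)=\val_i(v')$ for all $i\in Q$.
\end{lemma}
\begin{proof}
We show, for $m=\nu+1,\dots,1$ in turn and for all $i$, that the property $\val_i\ge m$ is invariant under $\equiv_{n+1-m}$ on paths in $Q$. For $m=\nu+1$ it is always false. Let $m\le\nu$ and $v\equiv_{n+1-m}v'$. Then $\partial_iv\equiv_{n-m}\partial_iv'$, and $n-m\ge|r|+1$. Note that $\val_i(v)=\val_i(\partial_iv)$, and likewise for $v'$. If one of $\partial_iv$ and $\partial_iv'$ is a prefix of $r$, they are equal by Lemma~\ref{lem.isol}, and we are done. Otherwise
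\[ \val_i(v)\ge m\quad\text{iff}\quad\val_j(\partial_iv)\ge m+1\text{ for some }j\in Q, \]
and likewise for $v'$. Indeed, with $j$ restricted to the agents outside the last pair of $\partial_iv$ this is the definition, and the agents in that pair both hold $\val_i(v)$. Now apply the induction hypothesis.
\end{proof}

\begin{lemma}\label{lem.complete}
If the machine halts, then $\Phi$ is true at the empty history of a one-world $n'$-model, for some $n'$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem.step}(1) and \ref{lem.inv}, it suffices to make $\Psi_u$ true at $u$ for each $u\in U$. These formulas share no atoms, so we can treat each $u$ separately. Let $r$, $\val$ and $n$ be as above.

An \emph{$i$-slope} is a path in $Q$ that is not a prefix of $r$, whose last pair does not contain $i$, and at which $\val_i=\val_j+1$ for all $j\in Q_i$. For an arbitrary history $G$, let
\[\begin{array}{lll}
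G\models y_i&\text{iff}&\partial_iG\equiv_nv\text{ for some path }v\text{ in }Q\text{ with }\val_i(v)=0,\\
G\models p_i&\text{iff}&G\equiv_{n+1}v\text{ for some $i$-slope }v,\\
G\models q_{s,\pi}&\text{iff}&G\equiv_{n+1}r_t\text{ for some }t\text{ with }(s_t,\pi_t)=(s,\pi).
\end{array}\]
By Lemma~\ref{lem.cong} this is an $(n+1)$-model. Two observations apply whenever $G\equiv_{n+1}v$ for a path $v$ in $Q$.
\begin{itemize}
\item[(a)] $G\models z_i$ iff $\val_i(v)=0$. Indeed, $y_i$ is constant on $\approx_i$-classes by Lemma~\ref{lem.alt}, so $z_i$ is equivalent to $y_i$. Now use $\partial_iG\equiv_n\partial_iv$ and Lemma~\ref{lem.val}.
\item[(b)] Let $v.F$ be a path in $Q$. Suppose that $v$ is a prefix of $r$, or that some agent has different numbers at $v$ and $v.F$. Then $G\models X_F\psi$ iff $G.F\models\psi$, and $G.F\equiv_{n+1}v.F$. Indeed, $v.F\not\equiv_{n+1}v$ by Lemma~\ref{lem.isol} or Lemma~\ref{lem.val}. So $G.F\not\equiv G$, the pair $F$ is not final in $G$, and Lemma~\ref{lem.step}(3) applies.
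\end{itemize}
The first three conjuncts of $\Psi_u$ hold at $u$. It remains to check that $\Theta$ holds at every history $G$.

Suppose $G\equiv_{n+1}v$ for an $i$-slope $v$, with $\val_i(v)=m+1$. Then (P1) holds by (a). For (P2), let $F\subseteq Q_i$ be a pair. If $F$ is the last pair of $v$, then $v.F\equiv v$. Otherwise $v.F$ is a path at which the members of $F$ again hold $m$, so it is an $i$-slope. In both cases $p_i$ holds at $G.F$. One of the crossing pairs $jk$ and $jl$ is not final in $G$, and Lemma~\ref{lem.step}(1) gives the corresponding disjunct of (P2).

For (P3) it suffices to show $\same_{i,l}$ for both agents $l$ in the last pair of $v$. If $m=0$, it holds by (a). If $m>0$, the following are paths, with the numbers shown.
\[\begin{array}{l|cccc}
 & \val_i & \val_j & \val_k & \val_l\\ \hline
v & m+1 & m & m & m\\
v.il & m-1 & m & m & m-1\\
v.il.ik & m-1 & m & m-1 & m-1\\
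v.il.ij & m-1 & m-1 & m & m-1
\end{array}\]
The third is a $j$-slope and the fourth is a $k$-slope. Every appended pair changes a number, so $\same_{i,l}$ holds at $G$ by (b).

Finally suppose $G\equiv_{n+1}r_t$. By Lemma~\ref{lem.isol} there is only one such $t$, which gives (M4). If $t=T$, there is nothing more to check. Otherwise let $i,j,k$ be as in (M1)--(M3) for $(s_t,\pi_t)$. Then $r_t.kd=r_{t+1}$, and the next pair of $r$, if any, is $id$. So $r_{t+1}.jd$ is a path that is not a prefix of $r$. After an increment or a subtraction, the numbers of $i$ and $k$ at $r_{t+1}$ differ by one, and $jd$ gives the smaller of them to $j$ and $d$. Hence $r_{t+1}.jd$ is a $k$-slope after an increment and an $i$-slope after a subtraction. After a test that finds zero, $\val_k(r_{t+1})=0$. Now (M1)--(M3) follow from (a) and (b).
\end{proof}

\begin{theorem}\label{thm.four}
Let $A$ be a fixed finite set of at least four agents. The laws in $\lang_{DR}$ form a $\Pi^0_1$-complete set, and so do the laws in $\lang_D$. If $|A|\ge5$, so do the laws in $\lang_D$ in which $D_\emptyset$ does not occur.
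\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop.upper}. If the machine halts, then by Lemmas~\ref{lem.complete} and \ref{lem.generic}(2) some instance of $\neg\Phi$ is not $\epsilon$-valid. If it does not halt, then by Lemmas~\ref{lem.sound} and \ref{lem.generic}(1) every instance of $\neg\Phi$ is $*$-valid. So for either notion of validity, $\neg\Phi$ is a law iff the machine does not halt. The formula $\neg\Phi$ is in $\lang_D$ and is computable from the machine. The only group in it that can be empty is $A\setminus Q$.
\end{proof}

\begin{corollary}
Let $A$ be a fixed finite set of at least four agents.
\begin{enumerate}
\item No calculus with recursively enumerable sets of axioms and finitary rules derives exactly the laws in $\lang_{DR}$, or exactly the laws in $\lang_D$.
\item Admissibility of rules is $\Pi^0_1$-complete.
\item No computable function of $\phi$ bounds the depth of the substituted formulas needed to refute a formula $\phi$ that is not a law.
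\end{enumerate}
\end{corollary}
\begin{proof}
A $\Pi^0_1$-complete set is not recursively enumerable, which gives (1). For (2), use Proposition~\ref{prop.upper} and note that the rule `from $\top$ infer $\phi$' is admissible iff $\phi$ is a law. For (3), given such a bound $n$, Lemma~\ref{lem.generic} shows that $\phi$ is a law iff $\sigma_n\phi$ is valid, and this is decidable.
\end{proof}

\section{At most three agents}\label{sec.three}

With three agents, long conversations look like the resolution of all agents, after which nothing changes any more. We use this to bound the depth of refuting substitutions. The argument removes repetitions, as in the quasimodel method for products of modal logics \cite{GKWZ}.

{\bf Labellings.}
Let $|A|=3$. Any two distinct pairs now cross, and the paths form a tree under the prefix order. A \emph{node} is a path or the one-group history $A$. By Lemma~\ref{lem.absorb}, every history is $\equiv$-related to a node, and every path of length at least $3n$ is $\equiv_n$-related to $A$. Together with Lemma~\ref{lem.isol} this gives:
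\begin{equation}\label{eq.node}
\text{a path of length at most $h$ is $\equiv_{h+1}$-related to no other node.}
\end{equation}
In particular, every history $G$ is $\equiv$-related to a unique node $[G]$.

Fix $\phi$. A \emph{labelling} of a frame $(W,\sim)$ assigns a set $\tau(w,u)$ of subformulas of $\phi$ to every world $w$ and node $u$. It must obey the Boolean clauses and, for subformulas of $\phi$, the clauses
\[\begin{array}{lll}
R_B\psi\in\tau(w,u)&\text{iff}&\psi\in\tau(w,[u.B]),\\
D_B\psi\in\tau(w,u)&\text{iff}&\psi\in\tau(w',[H])\text{ whenever }w\sim_{\see_B(u)}w'\text{ and }u\approx_BH.
\end{array}\]
It has \emph{height} at most $h$ if $\tau(w,u)=\tau(w,A)$ for all $w$ and all paths $u$ longer than $h$.

By Lemma~\ref{lem.inv}, truth in an $n$-model is a labelling of finite height. Conversely, given a labelling of height at most $h$, make $p$ true at $(w,G)$ iff $p\in\tau(w,[G])$. By (\ref{eq.node}) this is an $(h+1)$-model. By induction and Lemma~\ref{lem.inv}, a subformula of $\phi$ is true at $(w,G)$ iff it belongs to $\tau(w,[G])$.

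\begin{lemma}\label{lem.pump}
Let $|A|=3$, let $L$ be the number of sets of subformulas of $\phi$, and let $h:=3+3\cdot2^{L^2+L}$. If $\phi$ is true at some $(w,\epsilon)$ in an $n$-model, then it is true at some $(w',\epsilon)$ in an $(h+1)$-model.
\end{lemma}
\begin{proof}
Let $\tau$ be the labelling given by the $n$-model. Call the $\sim_A$-classes \emph{clusters}. Take an infinite cardinal $\lambda\ge|W|$, and replace every world by $\lambda$ copies with the same labels, indistinguishable for all agents. Then, for each cluster and path $u$, every value of $(\tau(w,u),\tau(w,A))$ that occurs in the cluster occurs for exactly $\lambda$ of its worlds.

We record what the clauses refer to. Those for $D_\emptyset$ refer only to the set of all labels that occur. The other clauses at the node $A$ refer only to that node. At a path $u$:
\begin{itemize}
\item a clause for $R_B$ refers to $u$, to a child of $u$, or to $A$;
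\item a clause for $D_B$ with $|B|\ge2$ refers only to $u$, by Lemma~\ref{lem.alt};
\item a clause for $K_a$ refers, by the same lemma, to $u$ and its parent if $u$ ends in $A\setminus\{a\}$, and otherwise to $u$ and its child $u.(A\setminus\{a\})$.
\end{itemize}
Which case applies depends only on the modality and on the last pair of $u$. If $|u|\ge3$ and $B\neq\emptyset$, then $\see_B(u)=A$, so the clause for $D_B$ at $(w,u)$ ranges over the cluster of $w$.

Fix a cluster $C$. The \emph{profile} of a non-empty path $u$ consists of its last pair and the two sets
\[ \{(\tau(w,u),\tau(w,A))\mid w\in C\},\qquad\{\tau(w,u.v)\mid w\in C,\ u.v\text{ a path}\}. \]
There are at most $h-3$ profiles. Call a path $u$ \emph{active} if $\tau(w,u.v)\neq\tau(w,A)$ for some $w\in C$ and some path $u.v$. The active paths form a finite set closed under prefixes.

Suppose that some active path is longer than $h$. It has prefixes $u,u'$ with $3\le|u|<|u'|$ and the same profile. Choose a permutation $f$ of $C$ such that $\tau(f(w),u')=\tau(w,u)$ and $\tau(f(w),A)=\tau(w,A)$ for all $w\in C$. Define
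\[ \tau'(w,u.v):=\tau(f(w),u'.v)\qquad\text{for }w\in C\text{ and paths }u.v, \]
and let $\tau'$ agree with $\tau$ elsewhere. Only labels at proper extensions of $u$ change. The set of labels occurring in $C$ is unchanged, by the last component of the profile. So the clauses for $D_\emptyset$ still hold. Among the other clauses at worlds $w\in C$, those at a proper extension $u.v$, and those at $u$ that refer to a child, are copies of the old clauses at $(f(w),u'.v)$ and $(f(w),u')$. All remaining clauses refer only to unchanged labels. Hence $\tau'$ is a labelling. It again has finite height and the property concerning $\lambda$.

The active extensions of $u$ for $\tau'$ correspond to the active extensions of $u'$ for $\tau$, and no path that does not extend $u$ becomes active. So the number of active paths has decreased. After finitely many such steps, no active path is longer than $h$.

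These steps keep the set of labels in $C$, and otherwise affect no clause at a world outside $C$. We can therefore perform them in all clusters independently. The result is a labelling of height at most $h$ with unchanged labels at $\epsilon$.
\end{proof}

\begin{theorem}\label{thm.three}
If $|A|\le3$, the set of laws in $\lang_{DR}$ is decidable.
\end{theorem}
\begin{proof}
Since $*$-validity of $\psi$ is $\epsilon$-validity of $D_\emptyset\psi$, it suffices to consider $\epsilon$-validity. Let $|A|=3$, and let $h$ be the bound of Lemma~\ref{lem.pump} for $\neg\psi$. By Lemmas~\ref{lem.generic} and \ref{lem.pump}, $\psi$ is a law iff $\sigma_{h+1}\psi$ is valid. If $|A|\le2$, every history is $\equiv$-related to $\epsilon$ or to $A$, so $\equiv_1$ coincides with $\equiv$ and every $n$-model is a $1$-model. Then $\psi$ is a law iff $\sigma_1\psi$ is valid. In both cases Proposition~\ref{prop.upper} applies.
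\end{proof}

\section{Conclusion and further research}\label{sec.further}

In the language of \cite{BDL}, the laws of asynchronous distributed knowledge are recursively axiomatizable exactly when there are at most three agents. From four agents on, an effective finitary replacement for {\bf RAD} may well prove every instance of every law, but it cannot prove all the laws from principles that are closed under substitution. Some questions remain.
(i) Are the laws for exactly four agents decidable if $D_\emptyset$ is removed from the language?
(ii) Are the laws that contain only the individual modalities $K_a$ decidable? Our substitutions use only these modalities, but $\Phi$ uses distributed knowledge.
(iii) What is the complexity of the laws for three agents? We made no attempt to optimize the procedure of Section~\ref{sec.three}.
(iv) Is there a natural infinitary calculus for the laws? It would have to account for Lemma~\ref{lem.absorb}(2).

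\begin{thebibliography}{99}
\bibitem{AW} T. {\AA}gotnes and Y.N. W\'ang (2017): \emph{Resolving distributed knowledge}. Artificial Intelligence 252, pp. 1--21.
\bibitem{AK} R.N. Almeida and S.B. Knudstorp (2026): \emph{Medvedev logic is undecidable}. arXiv:2609.13359.
\bibitem{BDL} P. Balbiani, H. van Ditmarsch and C. Lerouvillois (2026): \emph{Resolving asynchronous distributed knowledge}. Advances in Modal Logic 2026. arXiv:2606.31855.
\bibitem{BS} A. Baltag and S. Smets (2020): \emph{Learning what others know}. Proceedings of the 23rd LPAR, pp. 90--119.
\bibitem{vB} J. van Benthem (2006): \emph{Open problems in logical dynamics}. In: Mathematical Problems from Applied Logic I, Springer.
\bibitem{CM} K.M. Chandy and J. Misra (1986): \emph{How processes learn}. Distributed Computing 1, pp. 40--52.
\bibitem{CR} I. Ciardelli and F. Roelofsen (2011): \emph{Inquisitive logic}. Journal of Philosophical Logic 40, pp. 55--94.
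\bibitem{DR} V. Diekert and G. Rozenberg, editors (1995): \emph{The Book of Traces}. World Scientific.
\bibitem{FHMV} R. Fagin, J.Y. Halpern, Y. Moses and M.Y. Vardi (1995): \emph{Reasoning about Knowledge}. MIT Press.
\bibitem{FHV} R. Fagin, J.Y. Halpern and M.Y. Vardi (1992): \emph{What can machines know? On the properties of knowledge in distributed systems}. Journal of the ACM 39, pp. 328--376.
\bibitem{GKWZ} D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev (2003): \emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier.
\bibitem{GPS} B. Genest, D. Peled and S. Schewe (2015): \emph{Knowledge = observation + memory + computation}. Proceedings of FoSSaCS 2015.
\bibitem{HV} J.Y. Halpern and M.Y. Vardi (1989): \emph{The complexity of reasoning about knowledge and time. I. Lower bounds}. Journal of Computer and System Sciences 38, pp. 195--237.
\bibitem{HHI12} W.H. Holliday, T. Hoshi and T.F. Icard (2012): \emph{A uniform logic of information dynamics}. Advances in Modal Logic 9, pp. 348--367.
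\bibitem{HHI13} W.H. Holliday, T. Hoshi and T.F. Icard (2013): \emph{Information dynamics and uniform substitution}. Synthese 190, pp. 31--55.
\bibitem{KS} P. Karandikar and Ph. Schnoebelen (2019): \emph{The height of piecewise-testable languages and the complexity of the logic of subwords}. Logical Methods in Computer Science 15(2).
\bibitem{Min} M. Minsky (1967): \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\bibitem{Paw} P. Pawlowski (2026): \emph{Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed?} arXiv:2609.11576.
\bibitem{Sim} I. Simon (1975): \emph{Piecewise testable events}. In: Automata Theory and Formal Languages, LNCS 33, pp. 214--222.
\bibitem{VL} G. Varghese and N.A. Lynch (1996): \emph{A tradeoff between safety and liveness for randomized coordinated attack}. Information and Computation 128, pp. 57--71.
\end{thebibliography}

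\end{document}
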